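# Thinning I.I.D. Samples to Nonsymmetric Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determinantal point process (DPP) whose kernel is an orthogonal projection of rank $m$ typically fits inside $O(m\log m)$ points drawn i.i.d. from its marginals. The proof relies on repulsion, which a DPP with a nonsymmetric kernel need not have. We determine what remains true without symmetry. Let $\mathcal X$ be any DPP with a kernel of rank $r$ and mean size $m\ge1$, and let $\mathcal Y$ consist of $N=\Lambda m$ i.i.d. draws from its marginals. We couple them so that on average $O(r/\Lambda)$ points of $\mathcal X$ lie outside $\mathcal Y$, whatever the size of the ground set. For the nonsymmetric L-ensembles used in machine learning, the bound improves to $O(r/\Lambda^2)$. Both rates are optimal up to absolute constants. In particular, a DPP defined by an oblique projection is typically contained in $O(m^2)$ i.i.d. points, and order $m^2/\log m$ points can be necessary.

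&nbsp;

While analysing their accept-reject sampler, Barthelmé, Tremblay and Amblard [1] noticed that a projection DPP of size $m$ can be obtained by thinning $O(m\log m)$ i.i.d. points. They read this as evidence that DPPs are only weakly repulsive. They also point out that their sampler does not handle nonsymmetric kernels. Indeed, it requires that selecting one item never makes another more likely.

Without symmetry this fails badly. Even at rank 2, an item of arbitrarily small inclusion probability may become certain once another item is selected. It is therefore natural to ask whether the *attraction* in a DPP is weak as well: does every DPP fit inside a small i.i.d. sample drawn from its own marginals?

We show that it does, and that the required size is governed by the rank $r$ of the kernel. Write $m$ for the mean size of the DPP and $N=\Lambda m$ for the number of i.i.d. points. Call *deficit* the mean number of points of the DPP that the i.i.d. sample misses, under the best coupling. The worst-case deficit behaves in three different ways:

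1. *(orthogonal projections)* It is $m(1-1/m)^N\le me^{-\Lambda}$. This follows from [1].
2. *(L-ensembles with $L+L^\top\succeq0$)* It is of order $r/\Lambda^2$. Containing the whole DPP takes order $m\sqrt r$ points.
3. *(arbitrary kernels)* It is of order $r/\Lambda$, already for oblique projections. The whole DPP is contained in $O(mr)$ points.

The upper bound in the third case is our main result. To interpret it, take any random subset of a ground set with only $r$ items, with inclusion probabilities $p_i$. The independent coupling misses at most $\sum_ip_ie^{-\Lambda p_i}\le r/(e\Lambda)$ points on average. So, up to a constant, a DPP of rank $r$ on any ground set is no harder to cover than the worst random subset of $r$ items, and it can be just as hard.

*Organisation of the paper.* Section 1 fixes notation and reviews earlier work. Section 2 proves the upper bounds, and Section 3 gives matching examples. Section 4 draws the consequences for thinning and lists what is left open.

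## 1. Background and notation

### 1.1. DPPs with arbitrary kernels

Let $\Omega=\{1,\dots,n\}$. We write $L_{S,T}$ for the submatrix with rows $S$ and columns $T$, $L_S=L_{S,S}$, and $z^S=\prod_{i\in S}z_i$. Empty determinants equal 1, logarithms are natural, $0\log0=0$, and $H$ denotes Shannon entropy.

**Definition 1.1 (DPP).** A random set $\mathcal X\subseteq\Omega$ is a DPP with kernel $K\in\mathbb C^{n\times n}$ if $\mathrm P(S\subseteq\mathcal X)=\det K_S$ for all $S\subseteq\Omega$.

We assume nothing about $K$ except that such a random set exists. With $Z=\operatorname{diag}(z)$, an equivalent definition is
$$\mathrm E\,z^{\mathcal X}=\det(I-K+KZ).\tag{1}$$
We set $p_i=K_{ii}$ and $m=\sum_ip_i$, and let $r$ be an integer with $\operatorname{rank}K\le r$. Then $m\le r$. Items with $p_i=0$ are deleted. Keeping each $i\in\mathcal X$ independently with probability $\theta_i$ gives a DPP with kernel $\operatorname{diag}(\theta)K$.

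### 1.2. Oblique projections and accretive L-ensembles

Let $U,V$ be $n\times m$ matrices such that the weights $\det U_{S,:}\det V_{S,:}$, for $|S|=m$, are nonnegative and not all zero. By (1) and the Cauchy–Binet formula, the law proportional to these weights is a DPP with kernel
$$K=U(V^\top U)^{-1}V^\top.\tag{2}$$
Here $K^2=K$, and we speak of an *oblique projection DPP*. Examples include discrete biorthogonal ensembles, weighted spanning arborescences of a directed graph, and dimers on a planar bipartite graph.

Machine learning mostly uses another class [4]. An *accretive L-ensemble* has $\mathrm P(\mathcal X=S)\propto\det L_S$, where $L$ is real and $L+L^\top\succeq0$. Its kernel $K=L(I+L)^{-1}$ has the same rank as $L$.

### 1.3. The deficit

**Definition 1.2 (Deficit).** Let $\mathcal Y$ be the set of values taken by $N$ i.i.d. draws from $(p_i/m)_{i\in\Omega}$. The deficit $D_N(\mathcal X)$ is the minimum of $\mathrm E|\mathcal X\setminus\mathcal Y|$ over all couplings of $\mathcal X$ and $\mathcal Y$. We always write $\Lambda=N/m$.

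### 1.4. State-of-the-art

For orthogonal projections, the sampler of [1], which is close to that of [2], accepts a proposal with probability $k/m$ when $k$ points remain to be found. Hence $D_N\le m(1-1/m)^N$, with equality for stratified sampling. Related reductions of the ground set are known for strongly Rayleigh measures [3].

For accretive L-ensembles, Han et al. [5, 6] give tree-based samplers. The closest work is that of Anari, Dereziński, Vuong and Yang [7]. For fixed-size accretive L-ensembles, they use the marginals to reduce approximate sampling to ground sets of $n^{3/4}\operatorname{poly}(m)$ items. Our bound concerns the variable-size process and is $O(m\sqrt n)$ at full rank, but unlike theirs it does not come with an efficient algorithm. Arbitrary kernels are studied in [8, 9]. For these we know of no earlier containment bound that is independent of $n$.

A general tool for containment is the spread lemma [10, 11]. In our setting it would require $\mathrm P(S\subseteq\mathcal X)\le\prod_{i\in S}Cp_i$, which the examples of Section 3 violate for every $C$ depending only on $r$. We replace this hypothesis by an entropy inequality that every DPP satisfies (Proposition 2.4). To exploit it, we adapt the posterior resampling of Mossel, Niles-Weed, Sun and Zadik [12] and the information-theoretic proofs of the spread lemma [13].

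The inequality itself builds on two arguments of Anari, Oveis Gharan and Vinzant [14] and on Lewis weights [17]. We reprove what we need from them, and take only the following result as given.

**Theorem 1.3 ([15, 16]).** Let $A$ be a complex matrix with $d$ rows and rank $d$. The polynomial $\sum_{|B|=d}|\det A_{:,B}|\,z^B$ is completely log-concave. That is, it and all its iterated derivatives along nonnegative directions are either zero or log-concave on the positive orthant.

Indeed, $\det(AZA^*)=\sum_B|\det A_{:,B}|^2z^B$ is stable, hence Lorentzian [16, Prop. 2.2]. For homogeneous polynomials, being Lorentzian, strongly log-concave and completely log-concave are equivalent [16, Thm 2.30]. For multiaffine ones, taking square roots of the coefficients preserves the property [15, Thm 1.7].

## 2. Covering a DPP with i.i.d. points

The proof compares two entropy bounds. Any random subset of a DPP has large entropy, however it is selected (Sections 2.1 and 2.2). The part of a random set left uncovered by fresh i.i.d. points can be made to have small entropy (Section 2.3). That part must therefore be small (Section 2.4).

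For $\alpha\in[0,1]^n$ we write
$$k=\sum_i\alpha_i,\qquad h=\sum_i\alpha_i\log\frac1{\alpha_i}.$$
By Jensen's inequality, if $w_i\ge0$ and $\sum_iw_i\le r$, then
$$\sum_i\alpha_i\log w_i\le-h+k\log\frac rk.\tag{3}$$

### 2.1. Principal minors of a low-rank matrix

In this subsection $L$ is any complex $n\times n$ matrix of rank at most $r$. We study its principal minors through the polynomial of *all* its minors,
$$F(x,y)=\sum_{|S|=|T|}|\det L_{S,T}|\;x^{\Omega\setminus S}\,y^T.$$
Theorem 1.3, applied to $A=[\,I\;\;L\,]$, shows that $F$ is completely log-concave. Up to its constant, the first lemma is the capacity inequality used in [14] to count common bases of two matroids.

**Lemma 2.1.** For every $\alpha\in[0,1]^n$,
$$\inf_{x,y>0}\frac{F(x,y)}{\prod_ix_i^{1-\alpha_i}y_i^{\alpha_i}}\le(2e)^ke^h\sum_S|\det L_S|.$$

*Proof.* Let $F_0=F$ and $F_i=(\partial_{x_i}+\partial_{y_i})F_{i-1}\big|_{x_i=y_i=0}$. This operation keeps the monomials that contain exactly one of $x_i,y_i$. Thus $F_n=\sum_S|\det L_S|$. Each $F_i$ contains the monomial $\prod_{j>i}x_j$. It is log-concave, because log-concavity survives letting variables tend to 0.

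Fix $i$, and give positive values to the variables of index larger than $i$. Then $F_{i-1}$ becomes
$$g(x,y)=a+bx+cy+dxy,\qquad a,c,d\ge0,\quad b>0,$$
and $F_i$ becomes $b+c$. The Hessian of $\log g$ has nonnegative determinant, which reads $|ad-bc|\le(b+dy)(c+dx)$. Letting $x,y\to0$ gives $ad\le2bc$.

Take $c'>c$. Put $a'=2bc'/d$ if $d>0$, and $a'=a+1$ otherwise. Comparing coefficients,
$$g(x,y)\le(a'+bx)(1+2c'y/a').$$
Let $\beta=\alpha_i^{-\alpha_i}(1-\alpha_i)^{-(1-\alpha_i)}$, so that $\beta\le(e/\alpha_i)^{\alpha_i}$. For $u,v>0$,
$$\inf_{t>0}\frac{u+vt}{t^{\alpha_i}}=\beta\,u^{1-\alpha_i}v^{\alpha_i}\le u+v,$$
and the same holds with $\alpha_i$ and $1-\alpha_i$ exchanged. Therefore
$$\inf_{x,y>0}\frac{g(x,y)}{x^{1-\alpha_i}y^{\alpha_i}}\le2^{\alpha_i}\beta^2\,b^{1-\alpha_i}(c')^{\alpha_i}\le\Big(\frac{2e}{\alpha_i}\Big)^{\alpha_i}(b+c').$$
Let $c'\downarrow c$, divide by $\prod_{j>i}x_j^{1-\alpha_j}y_j^{\alpha_j}$, and take the infimum over the remaining variables. Chaining the resulting inequalities for $i=1,\dots,n$ proves the lemma. ∎

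The rank enters through the next lemma.

**Lemma 2.2.** There are weights $w_i\ge0$ with $\sum_iw_i\le r$ such that, whenever $|S|=|T|$,
$$|\det L_{S,T}|\le w^S\,c(T),\qquad\text{where }\ c(T)=\sum_{|S'|=|T|}|\det L_{S',T}|.$$

*Proof.* We may assume $L\ne0$. We take the $\ell_1$ Lewis weights of the column space of $L$, which are constructed as follows.

Let the columns of $U$ be a basis of that space, and let $u_i$ be the rows of $U$. The map $A\mapsto\sum_i\|u_iA\|$ is a norm on square matrices, so it attains its minimum on $\{|\det A|=1\}$. After a change of basis, the minimiser is $I$. Differentiating along $A=e^{tM}$, for $M$ Hermitian of trace zero, shows that $\sum_{u_i\ne0}u_i^*u_i/\|u_i\|$ is a multiple of $I$. Rescale $U$ so that it equals $I$, and put $w_i=\|u_i\|$. Then $U=\operatorname{diag}(\sqrt w)\,Q$, where $Q$ has orthonormal columns and rows of norm $\sqrt{w_i}$. In particular $\sum_iw_i=\operatorname{rank}L$.

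The claim is trivial if $T$ is empty or if the columns of $L_{:,T}$ are dependent. Otherwise write $L_{:,T}=UAG$, where $A$ has orthonormal columns and $G$ is square. The matrix $Q'=QA$ has orthonormal columns and rows of norm at most $\sqrt{w_i}$. Hadamard's inequality gives $|\det Q'_{S,:}|\le\sqrt{w^S}$. Since $|\det L_{S,T}|=\sqrt{w^S}\,|\det Q'_{S,:}|\,|\det G|$, we get
$$|\det Q'_{S,:}|^2\,|\det G|\le|\det L_{S,T}|\le w^S|\det G|.$$
By Cauchy–Binet, summing the left inequality over $S$ gives $|\det G|\le c(T)$. Substituting this into the right inequality proves the claim. ∎

**Proposition 2.3.** Let $\mathcal R$ be any random subset of $\Omega$, with $\alpha_i=\mathrm P(i\in\mathcal R)$ and $k>0$. Then
$$\mathrm E\log|\det L_{\mathcal R}|\le\log\sum_S|\det L_S|-h+k\log\frac{2er}k.$$

*Proof.* We may assume that $\det L_{\mathcal R}\ne0$ almost surely. The polynomial $F(\mathbf 1,y)=\sum_Tc(T)y^T$ is positive, nondecreasing and log-concave on the closed positive orthant. As in [14], evaluate it at the random vector $\xi$ with $\xi_i=1/\alpha_i$ for $i\in\mathcal R$, and $\xi_i=0$ otherwise. Since $\mathrm E\,\xi_i\le1$, Jensen's inequality gives
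$$\log F(\mathbf 1,\mathbf 1)\ge\mathrm E\log F(\mathbf 1,\xi)\ge\mathrm E\log\big(c(\mathcal R)\,\xi^{\mathcal R}\big)=\mathrm E\log c(\mathcal R)+h.$$
Combining this with Lemma 2.2 and (3),
$$\mathrm E\log|\det L_{\mathcal R}|\le\log F(\mathbf 1,\mathbf 1)-2h+k\log\frac rk.$$
This holds for every matrix of rank at most $r$. Applied to $\operatorname{diag}(x)^{-1}L\operatorname{diag}(y)$ with $x,y>0$, it becomes
$$\mathrm E\log|\det L_{\mathcal R}|\le\log\frac{F(x,y)}{\prod_ix_i^{1-\alpha_i}y_i^{\alpha_i}}-2h+k\log\frac rk.$$
Take the infimum over $x,y$ and apply Lemma 2.1. ∎

### 2.2. Subsets of a DPP have large entropy

**Proposition 2.4.** Let $\mathcal X$ be a DPP with a kernel of rank at most $r$. Let $\mathcal R$ be any random set, defined jointly with $\mathcal X$, such that $\mathcal R\subseteq\mathcal X$. Put $k=\mathrm E|\mathcal R|$. Then
$$H(\mathcal R)\ge\mathrm E\sum_{i\in\mathcal R}\log\frac1{p_i}-\gamma k\log\frac{C_0r}k,\tag{4}$$
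with $(\gamma,C_0)=(1,2e^2)$. For an accretive L-ensemble, (4) holds with $(\gamma,C_0)=(\frac12,1)$.

*Proof.* Let $\alpha_i=\mathrm P(i\in\mathcal R)\le p_i$ and $\Sigma=\sum_i\alpha_i\log(1/p_i)$. We may assume $k>0$.

*Arbitrary kernels.* We compare $\mathcal R$ with an independent thinning of $\mathcal X$ that has roughly the same marginals. Keep each $i\in\mathcal X$ with probability $\theta_i=\alpha_i/(p_i+\alpha_i)\le\frac12$. Let $\pi$ be the law of the result, and $K'=\operatorname{diag}(\theta)K$ its kernel.

Since $\det(I-K')=\pi(\emptyset)>0$, we can define $L=(I-K')^{-1}K'$, which has rank at most $r$. By (1), $\pi(S)=\pi(\emptyset)\det L_S$ for all $S$. So $\pi(S)$ equals $|\det L_S|/\sum_{S'}|\det L_{S'}|$, and Proposition 2.3 gives
$$\mathrm E\log\pi(\mathcal R)\le-h+k\log\frac{2er}k.\tag{5}$$

Given $\mathcal X$, the thinning returns a set $S\subseteq\mathcal X$ with probability
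$$\kappa(S,\mathcal X)=\prod_{i\in S}\frac{\alpha_i}{p_i}\;\prod_{i\in\mathcal X}\Big(1+\frac{\alpha_i}{p_i}\Big)^{-1}.$$
The event $\mathcal R=S$ implies $S\subseteq\mathcal X$. Hence, for every possible value $S$ of $\mathcal R$,
$$\pi(S)\ge\mathrm P(\mathcal R=S)\;\mathrm E[\kappa(S,\mathcal X)\mid\mathcal R=S].$$
Take logarithms, apply Jensen's inequality and average over $S$:
$$\mathrm E\log\pi(\mathcal R)\ge-H(\mathcal R)+\sum_i\alpha_i\log\frac{\alpha_i}{p_i}-\sum_ip_i\log\Big(1+\frac{\alpha_i}{p_i}\Big)\ge-H(\mathcal R)-h+\Sigma-k.$$
Comparing with (5), the terms $h$ cancel and (4) follows.

*Accretive L-ensembles.* Here $K=L(I+L)^{-1}$. For $x=(I+L)y$ we have $Kx=Ly$, so
$$\langle x,Kx\rangle=\langle y,Ly\rangle+\|Ly\|^2\ge\|Kx\|^2.$$
In particular $\|Ke_i\|^2\le p_i$. Let $\Pi$ be the orthogonal projection onto the range of $K$, so that $K_S=\Pi_{S,:}K_{:,S}$. Cauchy–Binet, Cauchy–Schwarz and Hadamard's inequality give
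$$\mathrm P(\mathcal R=S)\le\det K_S\le\prod_{i\in S}\sqrt{\Pi_{ii}\,p_i}.$$
Apply (3) with $w_i=\Pi_{ii}$ to get $H(\mathcal R)\ge\frac12\big(\Sigma+h-k\log(r/k)\big)$. Finally $h\ge\Sigma$, because $\alpha_i\le p_i$. ∎

### 2.3. Adding a batch of i.i.d. points

We work with Poisson samples. Such a sample is a vector $W$ of independent Poisson counts, and $\operatorname{supp}W$ is the set of items that it contains.

**Lemma 2.5.** Let $\mathcal S$ be a random subset of $\Omega$, and let $W$ be an independent Poisson sample with means $\lambda_i>0$. Using additional randomness, one can construct a set $\mathcal S'$ with the same law as $\mathcal S$, and a set $\mathcal R\subseteq\mathcal S\cap\mathcal S'$, such that $\mathcal S'\subseteq\mathcal R\cup\operatorname{supp}W$ and
$$H(\mathcal R)\le\mathrm E\sum_{i\in\mathcal R}\log\frac1{\lambda_i}+\mathrm E|\mathcal S|\,\log4.\tag{6}$$

*Proof.* Let $\nu$ be the law of $\mathcal S$, and let $\widehat W=W+\mathbf 1_{\mathcal S}$. Then $\mathrm P(\widehat W=z\mid\mathcal S=S)=\mathrm P(W=z)\,z^S/\lambda^S$. So the law of $\widehat W$ has density
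$$\varphi(z)=\sum_S\nu(S)\,z^S/\lambda^S$$
with respect to the law of $W$. In particular $\mathrm E\log\varphi(\widehat W)\ge0$, since this is a relative entropy.

Given $(\mathcal S,W)$, draw $\mathcal S'$ from the conditional law of $\mathcal S$ given $\widehat W$. Then $\mathcal S'$ has law $\nu$. Next, place each $i\in\mathcal S\cap\mathcal S'$ in $\mathcal R$ independently with probability $1/\widehat W_i$. If $i\in\mathcal S'\setminus\mathcal S$, then $W_i=\widehat W_i\ge1$. If $i\in(\mathcal S\cap\mathcal S')\setminus\mathcal R$, then $W_i=\widehat W_i-1\ge1$. This proves the inclusion.

For $S,S'$ in the support of $\nu$ and $R\subseteq S\cap S'$, the probability that $(\mathcal S,W,\mathcal S',\mathcal R)=(S,w,S',R)$ is
$$\nu(S)\,\nu(S')\,\mathrm P(W=w)\,\frac{w^{S'\setminus R}}{\lambda^{S'}\,\varphi(w+\mathbf 1_S)}.$$
Multiply by $\varphi(w+\mathbf 1_S)$ and sum over $w$:
$$\mathrm E\big[\varphi(\widehat W)\,\mathbf 1\{(\mathcal S,\mathcal S',\mathcal R)=(S,S',R)\}\big]=\nu(S)\,\nu(S')/\lambda^R.$$
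Jensen's inequality, conditionally on $(\mathcal S,\mathcal S',\mathcal R)$, now gives
$$0\le\mathrm E\log\varphi(\widehat W)\le H(\mathcal S,\mathcal S',\mathcal R)-2H(\mathcal S)+\mathrm E\sum_{i\in\mathcal R}\log\frac1{\lambda_i}.$$
Entropy is submodular, and a set $S$ has $2^{|S|}$ subsets. Therefore
$$H(\mathcal S,\mathcal S',\mathcal R)+H(\mathcal R)\le H(\mathcal S,\mathcal R)+H(\mathcal S',\mathcal R)\le2H(\mathcal S)+\mathrm E|\mathcal S|\,\log4.$$
Adding the last two displays gives (6). ∎

### 2.4. Iterating

Inequalities (4) and (6) together show that a batch with means of order $(r/k)^\gamma p_i$ halves a deficit of $k$. As $k$ is halved repeatedly, these batch sizes grow geometrically, so the last one dominates. This leads to the main theorem.

**Theorem 2.6.** Let $\mathcal X$ be any DPP with mean size $m\ge1$ and a kernel of rank at most $r$. For every $N=\Lambda m\ge m$,
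$$D_N(\mathcal X)\le1000\,\frac r\Lambda.$$
If $\mathcal X$ is an accretive L-ensemble, then also
$$D_N(\mathcal X)\le12000\,\frac r{\Lambda^2}.$$

*Proof.* Let $(\gamma,C_0)$ be as in Proposition 2.4, and put
$$k_*=C_0r\left(\frac{32}{(1-2^{-\gamma})\Lambda}\right)^{1/\gamma}.$$
Choose $J\ge0$ with $2^Jk_*\ge m$. Set $k_j=2^{J-j}k_*$ and $\tau_j=16\,(C_0r/k_{j+1})^\gamma$. Summing a geometric series gives $\sum_{j<J}\tau_j\le\Lambda/2$.

For $j=0,\dots,J$ we construct a Poisson sample $Y_j$ and random sets $\mathcal X_j,\mathcal S_j$ such that:

- (a) $Y_j$ has means $(\tau_0+\dots+\tau_{j-1})p_i$ and is independent of $\mathcal X$;
- (b) $\mathcal X_j$ has the law of $\mathcal X$, and $\mathcal X_j\subseteq\mathcal S_j\cup\operatorname{supp}Y_j$;
- (c) $\mathcal S_j\subseteq\mathcal X$ and $\mathrm E|\mathcal S_j|\le k_j$.

Start from $Y_0=0$ and $\mathcal X_0=\mathcal S_0=\mathcal X$.

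*One step.* Take a Poisson sample $W$ with means $\tau_jp_i$, independent of everything so far. Apply Lemma 2.5 to $\mathcal S_j$, conditionally on $Y_j$, to obtain $\mathcal S'$ and $\mathcal R$. Set $Y_{j+1}=Y_j+W$ and $\mathcal S_{j+1}=\mathcal R$. Then (a) holds, and $\mathcal R\subseteq\mathcal S_j\subseteq\mathcal X$.

The pair $(Y_j,\mathcal S')$ has the same law as $(Y_j,\mathcal S_j)$. We can therefore draw $\mathcal X_{j+1}$ so that $(Y_j,\mathcal S',\mathcal X_{j+1})$ has the law of $(Y_j,\mathcal S_j,\mathcal X_j)$. It satisfies
$$\mathcal X_{j+1}\subseteq\mathcal S'\cup\operatorname{supp}Y_j\subseteq\mathcal R\cup\operatorname{supp}Y_{j+1},$$
which gives (b).

*The size halves.* By (a), $\mathcal X$ keeps its law conditionally on $Y_j$. So both (4) and (6) apply to the conditional law of $\mathcal R$. When we compare them, the terms in $\log p_i$ cancel. With $u=\mathrm E[\,|\mathcal R|\mid Y_j]$, what remains is
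$$u\log\Big(\tau_j\Big(\frac u{C_0r}\Big)^\gamma\Big)\le\mathrm E[\,|\mathcal S_j|\mid Y_j]\,\log4.$$
The left side is convex in $u$. Hence $\bar u=\mathrm E|\mathcal R|$ satisfies
$$\bar u\log\big(16\,(\bar u/k_{j+1})^\gamma\big)\le k_j\log4=k_{j+1}\log16.$$
This forces $\bar u\le k_{j+1}$, which completes (c).

*Fixing the number of points.* Realise $Y_J$ as the counts of the first $M$ terms of an i.i.d. sequence with law $p/m$. Here $M$ is independent of the sequence and is Poisson with mean at most $N/2$. Let $\mathcal Y$ be the set formed by the first $N$ terms. Then
$$\mathrm E|\mathcal X_J\setminus\mathcal Y|\le k_*+\mathrm E(M-N)_+.$$
Since $N\ge\Lambda\ge1$ and $r\ge1$,
$$\mathrm E(M-N)_+\le\mathrm E\,2^{M-N}\le(\sqrt e/2)^N\le\frac{15}{N^2}\le\frac{15r}{\Lambda^2}\le\frac{15r}\Lambda.$$
Finally, $k_*=128e^2r/\Lambda<946\,r/\Lambda$ in the general case, and $k_*<11940\,r/\Lambda^2$ in the accretive case. ∎

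## 3. Worst-case examples

Both examples are built from groups of items that appear together, with a small probability $\varepsilon$. By a union bound, any $s$ given items of inclusion probability $\varepsilon$ all lie in $\mathcal Y$ with probability at most $(\Lambda\varepsilon)^s$.

**Proposition 3.1.** Suppose $1\le m\le r$ and $r/m\le\Lambda\le2^{r-5}$. There is a DPP of mean size $m$, with a real kernel of rank at most $r$, such that $D_N\ge r/(128\Lambda)$. If $m=r$, it is an oblique projection DPP.

*Proof.* Let $\varepsilon=1/(16\Lambda)$ and $\ell=\lceil\log_2(32\Lambda)\rceil\le r$. The building block is the dimer model on a cycle of length $2\ell$. Its items form two groups, $A=\{a_1,\dots,a_\ell\}$ and $B=\{b_1,\dots,b_\ell\}$. Define $2\ell\times\ell$ matrices by their rows:
$$U_{a_j}=U_{b_j}=V_{b_j}=e_j,\qquad V_{a_j}=e_{j+1}\ \ (j<\ell),\qquad V_{a_\ell}=(-1)^{\ell-1}\frac{\varepsilon}{1-\varepsilon}\,e_1.$$
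A set has nonzero weight $\det U_{S,:}\det V_{S,:}$ only if it contains exactly one of $a_j,b_j$ and exactly one of $a_j,b_{j+1}$, for every $j$ modulo $\ell$. The only such sets are $A$ and $B$, with weights $\varepsilon/(1-\varepsilon)$ and $1$. So (2) defines a DPP that equals $A$ with probability $\varepsilon$, and $B$ otherwise.

Take $q=\lfloor r/\ell\rfloor$ independent blocks and add $r-q\ell$ items that are always present. This is an oblique projection DPP of size $r$. The groups $A$ contribute $q\ell\varepsilon\le m$ to its mean size. If $m<r$, thin all the other items independently so as to bring the mean size down to $m$.

In each block,
$$\mathrm P(|\mathcal Y\cap A|>\ell/2)\le2^\ell\,16^{-\ell/2}=2^{-\ell}\le\varepsilon/2.$$
So in any coupling, with probability at least $\varepsilon/2$, the group $A$ lies in $\mathcal X$ while $\mathcal Y$ misses at least half of it. As $q\ell\ge r/2$, we get $D_N\ge q\ell\varepsilon/4\ge r/(128\Lambda)$. ∎

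For accretive L-ensembles we use groups of two. This is the birthday obstruction discussed in [7].

**Proposition 3.2.** Suppose $r\ge4$, $1\le m\le r/2$ and $\Lambda^2\ge r/m$. There is an accretive L-ensemble of mean size $m$ and rank at most $r$ such that $D_N\ge r/(32\Lambda^2)$.

*Proof.* Let $\varepsilon=1/(2\Lambda^2)$. Take $L$ block diagonal, with $q=\lfloor r/4\rfloor$ blocks
$$\begin{pmatrix}0&\sigma\\-\sigma&0\end{pmatrix},\qquad\sigma^2=\frac{\varepsilon}{1-\varepsilon}.$$
Each block yields both of its items with probability $\varepsilon$, and neither otherwise. These pairs contribute $2q\varepsilon\le m$ to the mean size. Add $\lceil r/2\rceil$ nonnegative $1\times1$ blocks to bring it to $m$.

In any coupling, a given pair is contained in $\mathcal X$ but not in $\mathcal Y$ with probability at least $\varepsilon-(\Lambda\varepsilon)^2=1/(4\Lambda^2)$. There are $q\ge r/8$ pairs. ∎

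In both propositions, the lower restriction on $\Lambda$ only excludes the range in which the trivial bound $D_N\le m$ is the better one.

## 4. Discussion and perspectives

We now return to thinning. A coupling defines a randomised rule: given $\mathcal Y$, draw $\mathcal X$ from its conditional law and return $\mathcal X\cap\mathcal Y$. The rule *succeeds* if $\mathcal X\subseteq\mathcal Y$.

**Corollary 4.1.** Let $\delta\in(0,1)$. Every DPP of rank at most $r$ and mean size $m\ge1$ has a thinning rule that succeeds with probability at least $1-\delta$ as soon as $N\ge1000\,mr/\delta$. For an accretive L-ensemble, $N\ge110\,m\sqrt{r/\delta}$ is enough.

*Proof.* Use $\mathrm P(\mathcal X\not\subseteq\mathcal Y)\le\mathrm E|\mathcal X\setminus\mathcal Y|$ and Theorem 2.6. ∎

For projections, dropping orthogonality thus replaces $m\log m$ by $m^2$. The exponent cannot be lowered.

**Proposition 4.2.**

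1. If $m\to\infty$ and $N=o(m^2/\log m)$, there are oblique projection DPPs of size $m$ for which the best success probability tends to 0.
2. If $r\to\infty$, $1\le m\le r/2$ and $N=o(m\sqrt r)$, there are accretive L-ensembles of mean size $m$ and rank at most $r$ for which it is eventually below $2/3$.

*Proof.* (1) More points can only help, so we may assume $N\ge m^{3/2}$. Take the DPP of Proposition 3.1 with $r=m$. If $\mathcal X\subseteq\mathcal Y$, then either $\mathcal X$ contains no group $A$, or $\mathcal Y$ contains one. Hence
$$\mathrm P(\mathcal X\subseteq\mathcal Y)\le e^{-q\varepsilon}+q\,16^{-\ell}.$$
Here $q\varepsilon\ge m/(32\ell\Lambda)\to\infty$, and $q\,16^{-\ell}\le m/\Lambda^4\le1/m$.

(2) Use the construction of Proposition 3.2 with $\varepsilon=1/(2q)$. Then $\mathcal X$ contains one of the pairs with probability at least $1-e^{-1/2}>1/3$. The set $\mathcal Y$ does so with probability at most $\Lambda^2/(4q)$, which tends to 0. ∎

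Because $n$ does not appear in Theorem 2.6, the bound $D_N\le1000\,m^2/N$ extends to continuous biorthogonal ensembles. Suppose $(x_1,\dots,x_m)$ has a density proportional to $\det[u_j(x_i)]\det[v_j(x_i)]\ge0$ with respect to $\omega^{\otimes m}$, where $\omega$ is a probability measure on a Polish space. Draw a ground set of $n$ points from $\omega$, and form the DPP (2) on it. By the strong law for U-statistics, almost surely this DPP, randomly ordered, converges weakly to the ensemble as $n\to\infty$. The couplings given by Theorem 2.6 are then tight. The number of $x_i$ outside $\{y_1,\dots,y_N\}$ is lower semicontinuous, so any limiting coupling satisfies the same bound.

Our guarantee differs in kind from that of [1], where the output is exactly distributed as the DPP conditionally on success. Here the output is within $\delta$ of the DPP in total variation. For general kernels the stronger property is incompatible with any bound on $N$ in terms of $r$ and $\delta$. Indeed, in a single dimer block with $\ell\ge2$ fixed, $\mathrm P(A\subseteq\mathcal Y)/\mathrm P(\mathcal X=A)\to0$ as $\varepsilon\to0$.

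Three questions remain open. First, although the worst-case deficit is now known up to a constant, the sample size needed to contain a whole oblique projection DPP is only located between $m^2/\log m$ and $m^2$. Second, our thinning rule samples from posterior distributions, and we do not know how to run it in polynomial time. Third, our lower bounds concern i.i.d. points drawn from the marginals, as in [1]. The examples of Section 3 would be easier to cover with a different proposal. We do not know whether every DPP of rank $r$ admits a proposal for which $r\operatorname{polylog}r$ points suffice. Such a proposal would be the natural substitute for leverage scores when the kernel is not symmetric.
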